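# The exact accuracy of Gaussian approximation to the Nelson–Aalen tail product-limit process over a range of thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brahimi, Meraghni and Necir approximated the Nelson–Aalen tail product-limit process of censored heavy-tailed data by a Gaussian process. We determine how accurate such an approximation can be when one Wiener process must serve every number of upper order statistics between $k/a$ and $k$, with $a>1$ fixed. We assume that both hazard rates have relative distance $o(k^{-1/2})$ from Pareto ones. On a sufficiently long bounded interval, the smallest uniform error has exact order $k^{-1/4}(\log k)^{1/2}$, although a single threshold allows $k^{-1/2}\log k$. For a class of power weights we find the limit law of the smallest error and construct a coupling that attains it. This extends to the whole half-line, with suitable weights, when more than three quarters of the extremes are uncensored. No Gaussian process, whatever its covariance, improves the rate, even for two thresholds.

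## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair of independent positive random variables with continuous distribution functions $F$ and $G$. The data are $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1\{X_i\le Y_i\}$, and $H$ denotes the distribution function of $Z_i$. Suppose that $\overline F=1-F$ and $\overline G=1-G$ vary regularly with negative indices $-1/\gamma_1$ and $-1/\gamma_2$. Put
$$\gamma=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad p=\frac{\gamma}{\gamma_1},\qquad q=1-p .$$
Thus $p$ is the limiting proportion of uncensored extremes.

Estimation of $\gamma_1$ goes back to Beirlant et al. (2007) and Einmahl et al. (2008). Worms and Worms (2014) based it on Kaplan–Meier integrals, whose limit theory was developed by Beirlant et al. (2019) and Bladt and Rodionov (2023). Brahimi, Meraghni and Necir (2015), hereafter BMN, started from the Nelson–Aalen estimator and approximated an entire tail process for $p>1/2$; see also Meraghni et al. (2025). Necir et al. (2026) reached every $p\in(0,1)$ with a powered and truncated process, and Necir (2026) studied the underlying uniform empirical increments. These approximations of tail processes are stated for one threshold at a time, with remainder $o_{\mathbf p}(1)$.

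Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics and $\delta_{[i:n]}$ their indicators. Put $\Lambda=-\log\overline F$ and
$$\Lambda_n(z)=\sum_{Z_{i:n}\le z}\frac{\delta_{[i:n]}}{n-i+1},\qquad \overline F_n(z)=e^{-\Lambda_n(z)}\mathbf 1\{z\le Z_{n:n}\}.$$
The tail product-limit process based on the $j$ largest observations is
$$D_{n,j}(x)=\sqrt j\left\{\frac{\overline F_n(xZ_{n-j:n})}{\overline F_n(Z_{n-j:n})}-\frac{\overline F(xZ_{n-j:n})}{\overline F(Z_{n-j:n})}\right\},\qquad x\ge1 .$$
For Pareto $F$ this is exactly the process of BMN. In general our centring removes their bias term.

Theorem 2.1 of BMN approximates the process with $j=k$ by a Gaussian process $J_n$, uniformly with weight $x^{\epsilon/\gamma}$. Their $x^{1/\gamma_1}J_n(x)$ is $\sqrt{k/n}$ times the increment, from $s=k/n$ to $s=(k/n)x^{-1/\gamma}$, of
$$s^{-1}\mathbf W_{n,1}(s)+\int_s^{s_0}\{p\mathbf W_{n,2}(y)-q\mathbf W_{n,1}(y)\}\,y^{-2}\,dy .$$
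Here $s_0>0$ is small and fixed. The independent Wiener processes $\mathbf W_{n,1},\mathbf W_{n,2}$ have variances $p,q$ per unit time and are constructed without reference to $k$. The increments of the displayed function have variance $p|1/s-1/s'|$. Hence $J_n=J_k(\cdot\,;\mathbb W)$, where
$$J_j(x;\mathbb W)=\sqrt{pj}\;x^{-1/\gamma_1}\{\mathbb W(x^{1/\gamma}/j)-\mathbb W(1/j)\}\tag{1.1}$$
and the standard Wiener process $\mathbb W$ is the same for all thresholds. This feature matters whenever several thresholds are compared.

Our aim is to find the smallest remainder that (1.1) can have over a range of $j$. The rate turns out to be of Bahadur–Kiefer type. Its source, a Brownian path read at slightly displaced times, is familiar from Kiefer (1970), Deheuvels and Mason (1990) and, under censoring, Beirlant and Einmahl (1990). The closest lower bound known to us is that of Deheuvels (1998), on approximating quantile processes of all sample sizes by one Kiefer process. Here the obstruction occurs within a single sample, and we obtain the best constant as well as the rate.

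Section 2 states the main result, and Section 3 extends the lower bound on the rate to all Gaussian processes. Section 4 contains the proofs. The coupling on which attainability rests is constructed in the Appendix.

## 2. Main result

Assume that $F$ and $G$ have hazard rates $\lambda_F,\lambda_G$ near infinity. Let $k=k_n\to\infty$ with $k/n\to0$, let $h=H^{\leftarrow}(1-k/n)$, and suppose that
$$\sqrt k\,\sup_{z\ge h/2}\big\{|z\lambda_F(z)-1/\gamma_1|+|z\lambda_G(z)-1/\gamma_2|\big\}\to0 .\tag{2.1}$$
This holds for Pareto laws with any such $k$. It holds for Burr and Fréchet laws when $k$ grows more slowly than a suitable power of $n$.

Fix $1<a<b\le\infty$ and a real $\epsilon$, and put $\kappa=p-\frac12-\epsilon$. The error of approximation is
$$\Delta_n(\mathbb W)=\max_{k/a\le j\le k}\ \sup_{1\le x\le b^\gamma}x^{\epsilon/\gamma}\,|D_{n,j}(x)-J_j(x;\mathbb W)| .$$
The fluctuations of the thresholds are described by
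$$V_n(u)=\sqrt k\left\{\frac jk\Big(\frac{Z_{n-j:n}}{Z_{n-k:n}}\Big)^{1/\gamma}-1\right\},\qquad j=\lceil k/u\rceil,\quad 1\le u\le a .$$
For a bounded function $v$ on $[1,a]$ define
$$\mathcal C(v)=\sup\ \frac{\sum_{i=1}^l\sqrt{u_i\,|v(u_i)-v(u_{i-1})|}}{\frac12\sqrt{u_l}+\sum_{i=1}^l\sqrt{u_i}\,(u_i/u_{i-1})^\kappa},\tag{2.2}$$
where the supremum is over $l\ge1$ and all chains $1\le u_0<\dots<u_l\le a$. Finally, let
$$\omega=k^{-1/4}(\log k)^{1/2}.$$

**Theorem 2.1.** *Assume (2.1). Let either $b<\infty$ and $\epsilon\le p-1/2$, or $b=\infty$ and $0\le\epsilon<p-3/4$.*

*(i) For every sequence of continuous random functions $\mathbb W_n$, however they depend on the data,*
$$\Delta_n(\mathbb W_n)/\omega\ \ge\ \sqrt p\;\mathcal C(V_n)+o_{\mathbf p}(1).$$

*(ii) On an extension of the probability space there are standard Wiener processes $\mathbb W_n$ such that*
$$\Delta_n(\mathbb W_n)/\omega\ =\ \sqrt p\;\mathcal C(V_n)+o_{\mathbf p}(1)\ \xrightarrow{\ \mathcal D\ }\ \sqrt p\;\mathcal C(V),$$
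*where $V$ is a Wiener process on $[1,a]$ with $V(1)=0$.*

**Remark 2.1.** Since $\kappa\ge0$,
$$\frac{(\sup v-\inf v)^{1/2}}{a^\kappa+1/2}\le\mathcal C(v)\le(\sup v-\inf v)^{1/2},\qquad |\mathcal C(v)-\mathcal C(v')|\le(2\|v-v'\|_\infty)^{1/2}.\tag{2.3}$$
The limit is therefore positive and finite almost surely. In contrast, for $j=k$ alone and $b<\infty$, Section 4.1.1 gives the error $O_{\mathbf p}(k^{-1/2}\log k)$. This is the rate one expects from the classical embeddings of Burke et al. (1988) and Major and Rejtő (1988).

**Remark 2.2.** Part (i) does not use the law of $\mathbb W_n$. It bounds the distance from the data to the whole linear space of families of the form (1.1). Part (ii) says that requiring $\mathbb W_n$ to be a Wiener process costs nothing more, to first order.

**Remark 2.3.** The number $3/4$ cannot be lowered. Let $b=\infty$ and $0\le\epsilon<p$, and let $\mathbb W_n$ be Wiener processes. At $x=(Kk)^\gamma$, the estimate $\overline F_n(xZ_{n-k:n})$ vanishes with probability at least $1-1/K-o(1)$. On that event the weighted error for $j=k$ equals
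$$(Kk)^{-\kappa}\,|\sqrt p\,N+K^{-1/2}+o_{\mathbf p}(1)|,$$
with $N$ standard normal. Thus $k^\kappa\Delta_n$ is bounded away from zero in probability, and (ii) fails when $\kappa<1/4$.

If $\kappa\le0$, the law of the iterated logarithm even gives $\Delta_n=\infty$ almost surely. The range $0<\epsilon<1/2$ in Theorem 2.1 of BMN must therefore be restricted to $\epsilon<p-1/2$.

## 3. Arbitrary Gaussian approximations

One might hope to avoid Theorem 2.1 by replacing (1.1) with a Gaussian process whose mean and covariance are adjusted to the sample size. This does not improve the rate, even when only two thresholds are involved.

**Theorem 3.1.** *Assume (2.1), let $1<a<b<\infty$, and put $k'=\lceil k/a\rceil$. For each $n$, let $(\mathbb G_{n,k},\mathbb G_{n,k'})$ be separable, jointly Gaussian processes on $[1,b^\gamma]$, with arbitrary means and covariances, coupled with the data in any way. Then*
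$$\max_{j\in\{k,k'\}}\ \sup_{1\le x\le b^\gamma}|D_{n,j}(x)-\mathbb G_{n,j}(x)|$$
*is not $o_{\mathbf p}(\omega)$ along any subsequence.*

## 4. Proofs

Put $\nu=k^{-1/2}$, so that $\omega=(2\nu\log(1/\nu))^{1/2}$. We use the coordinates $u=k/j$ and $t=ux^{1/\gamma}$. Then $u$ runs through a grid $\mathcal U\subset[1,a]$ of mesh $O(\nu^2)$, and $u\le t\le bu$. With $W(t)=\sqrt k\,\mathbb W(t/k)$,
$$x^{\epsilon/\gamma}J_j(x;\mathbb W)=\sqrt p\,w(u,t)\{W(t)-W(u)\},\qquad w(u,t)=t^{-1/2}(u/t)^\kappa .$$

We need three standard forms of Lévy's modulus of continuity (see Csörgő and Révész, 1981, Chapter 1). Let $B$ be a two-sided Wiener process, $I$ a nondegenerate compact interval, and $I_\nu$ a deterministic grid in $I$ of mesh $O(\nu^2)$. Then
$$\sup_{t\in I,\ |t'-t|\le s\nu}|B(t')-B(t)|\le(\sqrt s+o_{\mathbf p}(1))\,\omega,\tag{4.1}$$
$$\max_{t\in I_\nu}\pm\{B(t+\nu s)-B(t+\nu s')\}=(|s-s'|^{1/2}+o_{\mathbf p}(1))\,\omega .\tag{4.2}$$
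The lower bound in (4.2) comes from a set of disjoint increments whose number is of order $1/\nu$. By monotonicity and finite nets, both statements hold locally uniformly in $s,s'$. They therefore apply to random $s,s'=O_{\mathbf p}(1)$.

The expected modulus at scale $y$ is $O((y\log(1/y))^{1/2})$. Scaling and summing over dyadic intervals give, for $\kappa>0$ and $T\ge1/2$,
$$\limsup_{\nu\to0}\ \omega^{-1}\,\mathbf E\sup_{t\ge T,\ |t'-t|\le s\nu t}t^{-1/2-\kappa}|B(t')-B(t)|\le C\sqrt s\,T^{-\kappa}.\tag{4.3}$$

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Representation of $D_{n,j}$ by displaced Wiener paths

We construct independent two-sided Wiener processes $B,B'$, depending on $n$ and vanishing at time $1$, with the following property. If
$$V=\sqrt p\,B+\sqrt q\,B',\qquad \mathbb B(u,t)=B(t+\nu tV(u)),$$
then $\|V_n-V\|_\infty=o_{\mathbf p}(1)$ on $[1,a]$ and, uniformly in $j$ and $x$,
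$$x^{\epsilon/\gamma}D_{n,j}(x)=\sqrt p\,w(u,t)\{\mathbb B(u,t)-\mathbb B(u,u)\}+o_{\mathbf p}(\omega).\tag{4.4}$$

Condition on $Z_{n-k:n}=z$. Since $Z_{n-k:n}/h\to1$ in probability, we may suppose $z\ge h/2$. All bounds below are uniform in such $z$.

The $k$ observations above $z$, taken in random order, are independent with the law of $(Z_1,\delta_1)$ given $Z_1>z$. Express them in the time scale $(Z/z)^{1/\gamma}$. By (2.1), the uncensored and censored hazard rates and the survival function are
$$\lambda_1(t)=\frac{p+o(\nu)}t,\qquad\lambda_0(t)=\frac{q+o(\nu)}t,\qquad S(t)=t^{-1+o(\nu)},$$
uniformly in $t\ge1$. Let $R(t)$ be the number at risk and $N_\iota(t)$ the number of observations with indicator $\iota$ up to time $t$. The martingales $\mu_\iota=N_\iota-\int R\lambda_\iota$ are orthogonal. Put
$$L_\iota(t)=-\nu\int_1^t\frac{d\mu_\iota}{S},\qquad \iota=0,1 .$$

Fix $0<\alpha<1$, with $\alpha<\kappa-1/4$ if $b=\infty$, and let $\bar t=k^{1-\alpha}$. Write $O^*(y)$ for a term that is $O_{\mathbf p}(y\log^Ck)$, for some $C$, uniformly in $1\le t\le2\bar t$. By Doob's inequality on $O(\log k)$ dyadic intervals, a martingale with second moment $O(\nu^2t^2\log^Ck)$ is $O^*(\nu t)$.

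Following Einmahl and Koning (1992), generate each observation from a uniform variable. Its indicator is constant, and its time is monotone, on each of two subintervals of $(0,1)$. Then $L_\iota(t)$ is the integral, against the uniform empirical process, of a function of total variation $O(t)$. By Komlós et al. (1975), that process can be coupled with a Brownian bridge at uniform distance $O_{\mathbf p}(\nu\log k)$. Integration by parts gives
$$L_\iota=\Gamma_\iota+O^*(\nu t),$$
where $(\Gamma_0,\Gamma_1)$ is centred Gaussian with the covariance of $(L_0,L_1)$.

Thus $\Gamma_0,\Gamma_1$ are independent Gaussian martingales with variances $\int_1^t\lambda_\iota/S$. Define
$$B=\int(\lambda_1/S)^{-1/2}d\Gamma_1,\qquad B'=\int(\lambda_0/S)^{-1/2}d\Gamma_0,$$
and extend them independently to the left of $1$. Their law does not depend on $z$. On $[1,2\bar t\,]$ we have $\lambda_1/S=p+O(\nu\log k)$ and $\lambda_0/S=q+O(\nu\log k)$. Hence
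$$L_1=\sqrt p\,B+O^*(\nu t),\qquad L_0=\sqrt q\,B'+O^*(\nu t).$$

With probability tending to one $R(2\bar t)>0$, and then, for $t\le2\bar t$,
$$\mathbb M(t):=-\sqrt k\{(\Lambda_n-\Lambda)(zt^\gamma)-(\Lambda_n-\Lambda)(z)\}=-\sqrt k\int_1^t\frac{\mathbf 1\{R>0\}}R\,d\mu_1 .$$
A binomial variable $R$ with mean $m$ satisfies
$$\mathbf E[(R-m)^2/R;\,R>0]\le2+m^2e^{-m/8},$$
as one sees by splitting at $R=m/2$. So the martingale $\sqrt k\int\mathbf 1\{R>0\}(1/R-1/(kS))\,d\mu_1$ has second moment $O(\nu^2t^2)$. Consequently
$$\mathbb M(t)=\sqrt p\,B(t)+O^*(\nu t)=O^*(\sqrt t).\tag{4.5}$$

Next let $\zeta_j=(Z_{n-j:n}/z)^{1/\gamma}$, so that $R(\zeta_j+)=j$. With probability tending to one, all these $\zeta_j$ are at most $2a$. The identity
$$\frac{R(t+)}{kS(t)}=1+\nu\{L_0(t)+L_1(t)\}$$
gives $\zeta_j/u=1+\nu V(\zeta_j)+o_{\mathbf p}(\nu)$. By continuity of $V$,
$$\zeta_j/u=1+\nu V(u)+o_{\mathbf p}(\nu)\tag{4.6}$$
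uniformly in $j$. This proves the assertion on $V_n$.

By definition, for $t\le\bar t$ and with probability tending to one,
$$D_{n,j}(x)=\sqrt j\,(u/t)^{p+o(\nu)}\Big[\exp\big(\nu\{\mathbb M(t\zeta_j/u)-\mathbb M(\zeta_j)\}\big)-1\Big].$$
The argument of the exponential is uniformly $o_{\mathbf p}(1)$. Expanding it and using (4.5), we obtain
$$x^{\epsilon/\gamma}D_{n,j}(x)=w(u,t)\big[\sqrt p\,\{B(t\zeta_j/u)-B(\zeta_j)\}+O^*(\nu t)\big].$$
If $b<\infty$, the weighted remainder is $O_{\mathbf p}(\nu\log k)$, since for bounded $t$ only the embedding contributes a logarithm. As $\zeta_k=1$, this proves the single-threshold bound of Remark 2.1. If $b=\infty$, the weighted remainder is $O^*(k^{-\kappa})=o_{\mathbf p}(\omega)$. Now (4.6), together with (4.1) or (4.3), yields (4.4) for $t\le\bar t$.

It remains to treat $t>\bar t$ when $b=\infty$. The estimated survival ratio is nonincreasing and is $O_{\mathbf p}(\bar t^{-p})$ at $\bar t$. It vanishes beyond a time that is $O_{\mathbf p}(k)$. So the left side of (4.4) is $O_{\mathbf p}(k^{1/2+\epsilon}\bar t^{-p})$, while the Brownian term is $O_{\mathbf p}(\bar t^{-\kappa})$. Both are $O_{\mathbf p}(k^{\alpha-\kappa})=o_{\mathbf p}(\omega)$. This proves (4.4).

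Put
$$e(u,t)=\mathbb B(u,t)-W(t),\qquad E(u,t)=e(u,t)-e(u,u),\qquad\mathcal E=\sup_{u\in\mathcal U,\ u\le t\le bu}w(u,t)|E(u,t)| .$$
Then $\Delta_n=\sqrt p\,\mathcal E+o_{\mathbf p}(\omega)$, whatever $W$ is. By (2.3), $\mathcal C(V_n)=\mathcal C(V)+o_{\mathbf p}(1)$. It therefore suffices to compare $\mathcal E/\omega$ with $\mathcal C(V)$. Below, $o_\eta(1)$ denotes a term tending to zero in probability when first $n\to\infty$ and then $\eta\to0$.

#### 4.1.2. The lower bound

We add errors around a cycle on which $W$ cancels. With $d(t)=e(t,t)$ we have, for $u\le t$ in $\mathcal U$,
$$E(u,t)=\mathbb B(u,t)-\mathbb B(t,t)+d(t)-d(u).\tag{4.7}$$
Fix a chain $u_0<\dots<u_l$ and disjoint intervals $I_i\subset[1,a]$ of length $\eta$ with $u_i\in I_i$. Take $t_0^+=t_0^-\in I_0\cap\mathcal U$. For $i\ge1$, let $t_i^\pm$ maximise
$$\pm\{B(t+\nu u_iV(u_{i-1}))-B(t+\nu u_iV(u_i))\}$$
over $I_i\cap\mathcal U$. By (4.1) and (4.2),
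$$\mathbb B(t_{i-1}^\pm,t_i^\pm)-\mathbb B(t_i^\pm,t_i^\pm)=\Big\{\pm\sqrt{u_i|V(u_i)-V(u_{i-1})|}+o_\eta(1)\Big\}\omega .$$
Summing (4.7) along both chains and subtracting gives
$$\sum_{i=1}^l\{E(t_{i-1}^+,t_i^+)-E(t_{i-1}^-,t_i^-)\}=\Big\{2\sum_{i=1}^l\sqrt{u_i|V(u_i)-V(u_{i-1})|}+o_\eta(1)\Big\}\omega+d(t_l^+)-d(t_l^-).$$
The left side is at most $2(1+O(\eta))\,\mathcal E\sum_i\sqrt{u_i}(u_i/u_{i-1})^\kappa$.

Apply (4.7) once more, to $t_l^+$ and $t_l^-$ in increasing order. These points are within $\eta$ of each other, so (4.1) gives
$$|d(t_l^+)-d(t_l^-)|\le(1+O(\eta))\sqrt{u_l}\,\mathcal E+o_\eta(1)\,\omega .$$
Letting $\eta\to0$, we see that $\mathcal E/\omega$ is at least the ratio in (2.2) for this chain and $v=V$, up to $o_{\mathbf p}(1)$.

By continuity of $V$, countably many chains determine $\mathcal C(V)$. The law of $V$ does not depend on $n$, so finitely many chains approximate $\mathcal C(V)$ in probability, uniformly in $n$. This proves (i).

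#### 4.1.3. Construction of the optimal Wiener process

Fix $T>ab$ if $b<\infty$, and a large $T>a$ otherwise. Take a partition $1=\tau_0<\dots<\tau_N=T$ of mesh at most $\eta<a-1$. Let $A$ be the last index with $\tau_A\le a$. For $l\le A$, let $v_l$ be the multiple of $\eta$ nearest to $V(\tau_l)$.

Let $c$ be the maximum in (2.2) over chains in $\{\tau_0,\dots,\tau_A\}$, computed with the values $v_l$. Then $c\le\mathcal C(V)+\sqrt\eta$.

We distribute the permitted error by the longest-path recursion used in mean-cycle problems (cf. Karp, 1978). Put
$$c_{l,i}=c\sqrt{\tau_i}\,(\tau_i/\tau_l)^\kappa,\qquad d_0=0,\qquad d_i=\max_{l<i}\big(d_l+\sqrt{\tau_i|v_i-v_l|}-c_{l,i}\big)_+\quad(1\le i\le A).$$
A positive $d_i$ is a sum along a chain ending at $\tau_i$. The definition of $c$ therefore gives $d_i\le c\sqrt{\tau_i}/2$. For $l\le A$ define the radii
$$r_{l,l}=d_l,\qquad r_{l,i}=c_{l,i}-d_l\quad(i>l).$$
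They are nonnegative and satisfy
$$r_{l,i}+r_{l,l}\le c_{l,i}\qquad(i\ge l).\tag{4.8}$$

The ratio $r_{l,i}/\sqrt{\tau_i}$ is nondecreasing in $i\ge l$. Indeed, it is at most $c/2$ for $i=l$. For $i>l$ it equals $c(\tau_i/\tau_l)^\kappa-d_l/\sqrt{\tau_i}$, which is nondecreasing and at least $c/2$. For $l<m\le A$, the recursion gives $r_{l,m}+r_{m,m}\ge\sqrt{\tau_m|v_m-v_l|}$. Hence
$$r_{l,i}+r_{m,i}\ge|\tau_iv_l-\tau_iv_m|^{1/2}\qquad(l,m\le\min(i,A)).\tag{4.9}$$

Condition on $B'$ and $B(\tau_0),\dots,B(\tau_N)$. This fixes the vector $(v_l)$, which has countably many possible values and a law independent of $n$. The deviations of $B$ from linearity on the cells $[\tau_i,\tau_{i+1}]$ remain independent Brownian bridges.

By (4.9), Proposition 5.1 applies on cell $i$ with shifts $\tau_iv_l$ and radii $r_{l,i}$. Using its coupling, draw a new bridge conditionally on the old one, independently for each cell. Let $W$ agree with $B$ at the $\tau_i$ and outside $[1,T]$, and give it the new bridges in between. Then $W$ has the law of $B$. Only its increments enter (1.1), so it defines a standard Wiener process $\mathbb W_n$.

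Let $\tau_l\le u<\tau_{l+1}$ and $\tau_i\le t<\tau_{i+1}$, with $u\le\min(t,a)$. Uniformly in such $u,t$,
$$|e(u,t)|\le(r_{l,i}+o_\eta(1))\,\omega .\tag{4.10}$$
To see this, use (4.1) to replace the shift $tV(u)$ by $\tau_iv_l$. If $t+\nu\tau_iv_l$ lies in cell $i$, Proposition 5.1 gives the bound, and the linear part contributes only $O_{\mathbf p}(\nu)$. Otherwise $t$ is within $O_{\mathbf p}(\nu)$ of one of the finitely many partition points. There $W=B$, and both processes oscillate by $O_{\mathbf p}(\sqrt\nu)=o_{\mathbf p}(\omega)$.

From (4.8) and (4.10), for $t<T$,
$$w(u,t)|E(u,t)|\le\{w(u,t)c_{l,i}+o_\eta(1)\}\,\omega\le\{\mathcal C(V)+o_\eta(1)\}\,\omega .$$
If $b=\infty$, the contribution of $t\ge T$ to $\mathcal E/\omega$ is arbitrarily small in probability for large $T$. This follows from (4.3) for $e(u,t)$, and from (4.10) and $w\le T^{-1/2}$ for $e(u,u)$.

A diagonal choice of $\eta$ and $T$ now gives $\mathcal E/\omega\le\mathcal C(V)+o_{\mathbf p}(1)$. Together with (i), this proves (ii). $\square$

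### 4.2. Proof of Theorem 3.1

We use (4.4) with $\epsilon=p-1/2$; on a bounded interval the weight is immaterial. Put $u'=k/k'$, so that $u'\le a$ and $u'\to a$. For a pair $f=(f_k,f_{k'})$ and $t\in[a,b]\cap k^{-1}\mathbb Z$, let
$$\mathcal Lf(t)=t^pf_k(t^\gamma)-u'^{\,p}f_k(u'^{\,\gamma})-\sqrt{u'}\,(t/u')^pf_{k'}\big((t/u')^\gamma\big).$$
We have $V(1)=0$. Since $u'$ is deterministic, $\mathbb B(u',u')-B(u')=O_{\mathbf p}(\sqrt\nu)$. Thus (4.4) gives
$$\mathcal LD_n(t)=\sqrt p\,\{B(t)-B(t+\nu tV(u'))\}+o_{\mathbf p}(\omega).$$
Applying (4.1), and (4.2) on short intervals ending at $b$, we get
$$\omega^{-1}\max_t|\mathcal LD_n(t)|\xrightarrow{\ \mathcal D\ }Q:=(pb\,|V(a)|)^{1/2}.$$

Suppose the error is $o_{\mathbf p}(\omega)$ along a subsequence. Along it, $Q_n=\omega^{-1}\max_t|\mathcal L\mathbb G_n(t)|$ also converges in law to $Q$. Let $\sigma_n$ be the largest standard deviation of the Gaussian variables $\mathcal L\mathbb G_n(t)/\omega$.

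The Gaussian Poincaré inequality gives $\operatorname{Var}Q_n\le\sigma_n^2$. As $Q$ is nondegenerate, eventually $\sigma_n\ge\sigma$ for some $\sigma>0$. Considering a coordinate of maximal variance, we obtain
$$\mathbf P(Q>y)\ge\mathbf P(\sigma N>y)\qquad(y>0),$$
with $N$ standard normal. But $\mathbf P(Q>y)\le2e^{-c'y^4}$ for some $c'>0$, a contradiction for large $y$. $\square$

## Concluding notes

Under (2.1), the accuracy of a Gaussian approximation over a range of thresholds is limited by the fluctuations of the thresholds themselves, even for exact Pareto data. For the representation (1.1), Theorem 2.1 gives this limit exactly. On the whole half-line with $\kappa<1/4$, the largest observations cause a greater error. We have not determined the best constant in that case, or at $\kappa=1/4$. Our lower bounds concern the process, and they do not exclude faster rates for integrated functionals such as tail index estimators.

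## 5. Appendix

Call shifts $s_1,\dots,s_m$ and radii $r_1,\dots,r_m\ge0$ *compatible* if
$$r_l+r_{l'}\ge|s_l-s_{l'}|^{1/2}\qquad\text{for all }l,l'.$$
By (4.2), compatibility is necessary for any function to stay within $(r_l+o_{\mathbf p}(1))\omega$ of every path $B(\cdot+\nu s_l)$. The next result shows that it is sufficient, even when that function must itself be Brownian.

**Proposition 5.1.** *Fix compatible shifts and radii, and $T,\eta>0$. For each small $\nu$ there is a coupling of two Brownian bridges $B^0,W^0$ on $[0,T]$ such that, with probability tending to one as $\nu\to0$,*
$$|W^0(t)-B^0(t+\nu s_l)|\le(r_l+\eta)\,(2\nu\log(1/\nu))^{1/2}$$
*for all $l$ and all $t$ with $t,\,t+\nu s_l\in[0,T]$.*

We need two lemmas. The first concerns the path of least energy in a tube, known as the taut string (Davies and Kovac, 2001; Lifshits and Setterqvist, 2015). Write $\nabla f(i)=f(i)-f(i-1)$.

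**Lemma 5.1.** *Let integer shifts $s_l$ and radii $r_l$ be compatible, and let $f:\mathbb Z\to\mathbb R$ satisfy $\sum(\nabla f)^2\le1$. For every $L$ there is $g:\{0,\dots,L\}\to\mathbb R$ with*
$$\sum(\nabla g)^2\le\sum(\nabla f)^2,\qquad|g(i)-f(i+s_l)|\le r_l\quad\text{for all }i,l .$$

*Proof.* By Cauchy–Schwarz, $|f(z)-f(z')|\le|z-z'|^{1/2}$. So for each $i$ the intervals $[f(i+s_l)-r_l,\,f(i+s_l)+r_l]$ intersect pairwise, and hence have a common point.

Let $g$ minimise $\sum(\nabla g)^2$ under the constraints. Put $y_i=\nabla g(i)$ and $y_0=y_{L+1}=0$. If $y_{i+1}>y_i$, raising $g(i)$ would lower the energy, so an upper constraint is active at $i$. Likewise a lower constraint is active if $y_{i+1}<y_i$.

Fix $v>0$ and put $P(z)=\sum_{i\le z}(\nabla f(i)-v)_+$. Since $(y-v)_+\le y^2/(4v)$, we have $P(\infty)\le1/(4v)$. We claim that
$$\sum_i(y_i-v)_+\le P(\infty).\tag{5.1}$$
Let $(t_1,t_2],(t_3,t_4],\dots$ be the maximal runs of indices with $y_i>v$. For each $t_i$ there is a pair $(\sigma_i,\rho_i)$ among the $(s_l,r_l)$ such that, with $z_i=t_i+\sigma_i$,
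$$g(t_i)=f(z_i)+\rho_i\quad(i\text{ odd}),\qquad g(t_i)=f(z_i)-\rho_i\quad(i\text{ even}).$$
For consecutive points write $d=t_{i+1}-t_i$ and $\rho=\rho_i+\rho_{i+1}$. Compatibility gives $|z_{i+1}-z_i-d|\le\rho^2$.

On a run ($i$ odd),
$$vd+\rho<f(z_{i+1})-f(z_i)\le|z_{i+1}-z_i|^{1/2}.$$
Thus $|z_{i+1}-z_i|>\rho^2$, which forces $z_{i+1}>z_i$. Also $(vd+\rho)^2<d+\rho^2$, so $2v\rho<1$. The contribution of the run to (5.1) is therefore
$$f(z_{i+1})-f(z_i)-\rho-vd\le P(z_{i+1})-P(z_i)+v\rho^2-\rho\le P(z_{i+1})-P(z_i)-\rho/2 .\tag{5.2}$$

On a gap between two runs ($i$ even),
$$0\le P(z_{i+1})-P(z_i)+\rho/2 .\tag{5.3}$$
This is clear if $z_{i+1}\ge z_i$. Otherwise $0<z_i-z_{i+1}\le\rho^2-d$, and
$$vd\ge g(t_{i+1})-g(t_i)\ge\rho-\sqrt{\rho^2-d}\ge d/(2\rho).$$
Hence $\rho/2\ge1/(4v)\ge P(\infty)$, which proves (5.3).

Add (5.2) and (5.3) over all runs and gaps. The values of $P$ telescope and the interior radii cancel, which gives (5.1). The same inequality holds for $-g$ and $-f$. Integrating both in $v$, and using $y^2=2\int_0^\infty(|y|-v)_+\,dv$, completes the proof. $\square$

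**Lemma 5.2.** *Let $\Phi,\Psi$ be Borel maps of a Euclidean space into itself with $|\Phi x|\le|x|$ and $|\Psi x|\le|x|$, and let $0<\theta<1$. There are $K<\infty$ and a coupling of standard Gaussian vectors $\xi,\xi'$ such that, almost surely, at least one of the following holds:*
$$|\xi'-\theta\Phi\xi|\le1,\qquad|\xi-\theta\Psi\xi'|\le1,\qquad\max(|\xi|,|\xi'|)\le K .$$

*Proof.* Let $\varphi$ be the standard Gaussian density and $U$ a uniform point of the unit ball. Let $\mathsf P$ and $\mathsf Q$ be the kernels $x\mapsto\theta\Phi x+U$ and $x\mapsto\theta\Psi x+U$.

For bounded $f$, transport the measure $f(x)\mathbf 1\{|x|>K\}\varphi(x)\,dx$ by $\mathsf P$, and write the resulting density as $\varphi\,\mathsf Pf$. Define $\mathsf Qf$ similarly. Then
$$|\mathsf Pf(y)|,\ |\mathsf Qf(y)|\le C\|f\|_\infty\,\frac{\mathbf P\{|\xi|\ge\max(K,(|y|-1)/\theta)\}}{\varphi(y)} .$$
The ratio tends to zero as $|y|\to\infty$, uniformly in $K$, because $\theta<1$. It also tends to zero as $K\to\infty$, locally uniformly in $y$. So both operators have norm at most $1/2$ for large $K$.

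The map $(f,g)\mapsto(1-\mathsf Qg,\,1-\mathsf Pf)$ is then a contraction on pairs of $[0,1]$-valued Borel functions. Let $(f,g)$ be its fixed point, and consider the measure
$$f(x)\mathbf 1_{\{|x|>K\}}\varphi(x)\,dx\,\mathsf P(x,dy)+g(y)\mathbf 1_{\{|y|>K\}}\varphi(y)\,dy\,\mathsf Q(y,dx).$$
Its marginal densities are $\varphi(1-f\mathbf 1_{\{|\cdot|\le K\}})$ and $\varphi(1-g\mathbf 1_{\{|\cdot|\le K\}})$. The two deficits have equal mass and are supported in the ball of radius $K$. Adding their product, divided by that mass, gives the coupling. $\square$

*Proof of Proposition 5.1.* In Steps 1–3 the shifts are integers. Put $\bar s=1+\max|s_l|$ and $C=2(r_1+1+\sqrt{\bar s})$. Fix an integer $M\ge(C+1+\sqrt{\bar s})^2$ and a large integer $\ell\ge\bar s^2$, and let $L=4\ell M$. For $x\in\mathbb R^L$, extended by zero, write $x[i]=\sum_{i'\le i}x_{i'}$.

*Step 1: a map on one block.* Let $\mathbb H=\{x\in\mathbb R^L:x[L]=0\}$. We show that every $x\in\mathbb H$ admits $y\in\mathbb H$ with $|y|\le|x|$ and
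$$|y[i]-x[i+s_l]|\le(r_l+1)|x|\quad(\ell\le i\le L-\ell),\qquad|y[i]-x[i]|\le C|x|\quad(0\le i\le L).$$
By homogeneity take $|x|=1$. If $\max|x_i|\le1/\bar s$, then $y=x$ works.

Otherwise reduce the absolute value of a largest coordinate by $1/\bar s$. This changes the partial sums by at most $1$ and leaves a squared norm of at most $1-\bar s^{-2}$. Lemma 5.1 gives $g$ with
$$\sum(\nabla g)^2\le1-\bar s^{-2},\qquad|g(i)-x[i+s_l]|\le r_l+1 .$$
In particular $|g(i)-x[i]|\le C/2$.

Subtract from $g$ the piecewise linear function that equals $g$ at $0$ and $L$ and vanishes on $[\ell,L-\ell]$. Let $y$ be the increments of the result. The correction adds at most $C/\sqrt\ell$ to their norm, so $|y|\le1$ for large $\ell$. The other requirements are immediate.

The admissible $y$ form a compact convex set, and the admissible pairs $(x,y)$ form a closed set. Choosing the element of least norm defines a Borel map $\Phi$. Define $\Psi$ in the same way from the shifts $-s_l$.

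*Step 2: a coupling on one block.* Apply Lemma 5.2 in $\mathbb H$ with $\theta=1-L^{-1/2}$. Multiplication by $\theta$ changes a partial sum of $y$ by at most $|y|$.

Add $\zeta/\sqrt L$ to every coordinate of both vectors, where $\zeta$ is an independent standard normal variable. This changes $\xi'[i]-\xi[i+s_l]$ by at most $|\zeta|$. We obtain standard Gaussian vectors $\xi,\xi'\in\mathbb R^L$ with equal sums. Put $\chi=\max(|\xi|,|\xi'|)$. In each of the three cases of the lemma,
$$|\xi'[i]-\xi[i+s_l]|\le(r_l+3)\chi+K'\qquad(2\ell\le i\le L-2\ell),\tag{5.4}$$
$$|\xi'[i]-\xi[i]|\le(C+1)\chi+K'\qquad(0\le i\le L),\tag{5.5}$$
for a constant $K'$. In the second case, (5.4) uses the property of $\Psi$ at the point $i+s_l$.

*Step 3: removing the block boundaries.* For $1\le\alpha\le M$, cut $\mathbb Z$ at the points $4\ell\alpha+L\mathbb Z$. Place independent copies of $(\xi,\xi')$ on all blocks of all $M$ layers. In layer $\alpha$ these are the increments of two walks $\beta_\alpha,\beta'_\alpha$, which we take to agree at the cuts. Then
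$$\beta=M^{-1/2}\sum_\alpha\beta_\alpha,\qquad\beta'=M^{-1/2}\sum_\alpha\beta'_\alpha$$
each have independent standard normal increments.

A given $i$ is at distance less than $2\ell$ from a cut in at most one layer. In all other layers (5.4) applies. In the exceptional layer, (5.5) and Cauchy–Schwarz bound the error by $(C+1+\sqrt{\bar s})\chi'+K'$, where $\chi'^2$ is the sum of $\chi^2$ over the two blocks adjacent to the cut.

Let $\chi_i^2$ be the sum of $\chi^2$ over the at most $M+1$ blocks involved. By Cauchy–Schwarz and the choice of $M$,
$$|\beta'(i)-\beta(i+s_l)|\le(r_l+4)\chi_i+K'\sqrt M .\tag{5.6}$$
The blocks are independent. So $\chi_i^2$ is the maximum of at most $2^{M+1}$ chi-square variables, each with at most $(M+1)L$ degrees of freedom. A union bound gives
$$\max_{0\le i\le n'}\chi_i\le(1+o_{\mathbf p}(1))\sqrt{2\log n'}\qquad(n'\to\infty).\tag{5.7}$$
Moreover, by (5.5), the family of variables $\beta'(i)-\beta(i)$ is tight.

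*Step 4: continuous time.* For real shifts, fix a large integer $N$. Apply Steps 1–3 to the shifts $\lfloor Ns_l\rfloor$ and radii $\sqrt Nr_l+1$, which are compatible. Scale time by $\nu/N$ and space by $(\nu/N)^{1/2}$, and interpolate with independent Brownian bridges.

This gives processes $B,W$ with Wiener increments. By (5.6), (5.7) and (4.1),
$$\sup_{0\le t\le T}|W(t)-B(t+\nu s_l)|\le\big(r_l+8N^{-1/2}+o_{\mathbf p}(1)\big)(2\nu\log(1/\nu))^{1/2}.$$
At $0$ and $T$ the difference $W-B$ is $O_{\mathbf p}(\sqrt\nu)$. Subtracting from each process its linear interpolant therefore changes the errors by $O_{\mathbf p}(\sqrt\nu)$ only. Choosing $N$ with $8N^{-1/2}<\eta$ finishes the proof. $\square$

## References

Beirlant, J. and Einmahl, J.H.J., 1990. Bahadur–Kiefer theorems for the product-limit process. *J. Multivariate Anal.* **35**, 276–294.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* **10**, 151–174.

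Beirlant, J., Worms, J. and Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behaviour. *J. Statist. Plann. Inference* **202**, 31–56.

Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A., 2015. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. arXiv:1502.03955.

Burke, M.D., Csörgő, S. and Horváth, L., 1988. A correction to and improvement of "Strong approximations of some biometric estimates under random censorship". *Probab. Theory Related Fields* **79**, 51–57.

Csörgő, M. and Révész, P., 1981. *Strong Approximations in Probability and Statistics.* Academic Press.

Davies, P.L. and Kovac, A., 2001. Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

Deheuvels, P., 1998. On the approximation of quantile processes by Kiefer processes. *J. Theoret. Probab.* **11**, 997–1018.

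Deheuvels, P. and Mason, D.M., 1990. Bahadur–Kiefer-type processes. *Ann. Probab.* **18**, 669–697.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes under random censoring. *Bernoulli* **14**, 207–227.

Einmahl, J.H.J. and Koning, A.J., 1992. Limit theorems for a general weighted process under random censoring. *Canad. J. Statist.* **20**, 77–89.

Karp, R.M., 1978. A characterization of the minimum cycle mean in a digraph. *Discrete Math.* **23**, 309–311.

Kiefer, J., 1970. Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference*, 299–319. Cambridge University Press.

Komlós, J., Major, P. and Tusnády, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

Lifshits, M. and Setterqvist, E., 2015. Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125**, 401–427.

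Major, P. and Rejtő, L., 1988. Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16**, 1113–1132.

Meraghni, D., Necir, A. and Soltane, L., 2025. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. *Sankhyā A*.

Necir, A., 2026. Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222.

Necir, A., Guesmia, N.E. and Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Worms, J. and Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* **17**, 337–358.
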